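# Two Nodes per Variable Make Obdds of Unknown Ordering NP-Hard to Learn with Obdd Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams (obdds) can be learned in polynomial time from membership and equivalence queries if the variable ordering is given. The ordering is not needed if each variable labels only one node. We show that one is the limit for learners whose hypotheses are obdds, of any size and in any ordering. Targets with at most two nodes per variable cannot be learned in polynomial time unless P=NP. For some constant $C$, such targets over $m$ variables cannot be learned in time $2^{m^{1/(\log\log m)^C}}$ unless 3SAT is solvable in time $2^{n^{o(1)}}$. With no complexity assumption, and for every fixed $k\ge 32$, targets with $k$ nodes per variable force $m^{\Omega(k^{1/3})}$ queries or a hypothesis of that size.

## 1 Introduction

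Gavaldà and Guijarro [7] proved that obdds are learnable in polynomial time with membership and equivalence queries when the learner is told the ordering. Nakamura [12] later reduced the number of queries. Raghavan and Wilkins [14] need no ordering, but their targets are $\mu$-programs, in which each variable labels at most one node. In [7], learning with respect to the best ordering is proposed as the smallest natural common generalization of the two results. It is shown there to be NP-hard if the output must have minimum size.

A whole hierarchy lies between $\mu$-programs and general obdds: allow each variable to label at most $k$ nodes. This note asks how far up that hierarchy one can learn without being given the ordering. As in [7], hypotheses are obdds. We require no minimality, and the ordering may change from one query to the next.

Unless P=NP, polynomial-time learning fails already at $k=2$. We prove that, given two $\mu$-programs, it is NP-hard to tell whether some ordering admits $\mu$-programs for both functions, or every ordering makes one of them larger than a prescribed polynomial. The reduction is elementary and treats an ordering as a schedule of tasks on machines. It also answers in the negative, even for functions with two nodes per variable, the question in [7] of approximating the optimal obdd within a polynomial.

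We then extend the construction in two ways. With a PCP theorem, the gap for $k=2$ becomes much larger than quasi-polynomial. For larger $k$, we get a lower bound that holds against learners with unlimited computing time.

The closest earlier hardness result we know of is due to Sieling [15], who strengthened [3] by excluding constant-factor approximation of the optimal obdd size. That does not exclude learning, where a polynomial loss is allowed. Glinskih and Riazanov [8] prove conditional hardness of minimization for partial functions, but a partial function does not suffice to answer membership queries. Nakamura [11] studies unknown orderings under a different restriction, bounded width. For DNF formulas the corresponding boundary is one step higher: two occurrences per variable are properly learnable [13], and three are not unless NP=coNP [1].

## 2 Definitions

We write $[B]$ for $\{1,\dots,B\}$ and $m$ for the number of variables. A *bdd* is a rooted acyclic graph with an accepting and a rejecting sink. Every other node is labelled with a variable and has a 0-edge and a 1-edge. The *size* is the number of nodes. A bdd is *free* if no path tests a variable twice. It is an *obdd* if, in addition, all paths follow one ordering of the variables.

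A *$k\mu$-obdd* is an obdd in which each variable labels at most $k$ nodes. Its size is at most $km+2$. A *$\mu$-program* is a bdd in which each variable labels at most one node. Sorting its nodes topologically shows that it is an obdd.

The *selection* among functions $g_1,\dots,g_r$ uses new variables $s_1,\dots,s_r$. Its value is $g_i$ for the first $i$ with $s_i=1$, and 0 if there is no such $i$. A diagram for it consists of a chain testing the $s_i$, followed by separate diagrams for the $g_i$. Conversely, an obdd for the selection restricts to an obdd for each $g_i$, with the same ordering and no greater size.

A *cut* splits an ordering into a prefix of *read* variables and a suffix of *unread* ones. An assignment to the read variables leads to a node that determines the remaining function. This gives the usual bound.

**Fact 1.** *Take a cut of the ordering of an obdd, and fix any of the variables to constants. If the assignments to the remaining read variables induce at least $S$ different functions of the remaining unread variables, then the obdd has size at least $S$.*

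We use Angluin's model [2]. A membership query returns the value of the target at a point. An equivalence query presents an obdd, and is answered YES or with a counterexample. We count the final output as an equivalence query. Learners are deterministic and know $m$, but not the ordering.

The next lemma follows the simulation in [7, Theorem 16].

**Lemma 2.** *Suppose that $2\mu$-obdds are learnable in time $T(m)$. Given a free bdd $F$ over $m$ variables and an integer $S>T(m)$, the following cases can be distinguished in time polynomial in $|F|$, $m$ and $S$:*

*(a) $F$ is equivalent to a $2\mu$-obdd;*

*(b) every obdd equivalent to $F$ has size at least $S$.*

*Proof.* Equivalence of $F$ with an obdd $D$ is decidable in polynomial time [6]. Indeed, for each node $\nu$ of $F$, let $D_\nu$ be $D$ restricted by one fixed path from the root of $F$ to $\nu$. Then $D\equiv F$ if and only if $D_\nu$ is the correct constant at each sink and $D_\nu|_{v=a}\equiv D_{\nu'}$ for each edge $\nu\to\nu'$ that sets $v=a$. These tests compare obdds with a common ordering. A counterexample is found by fixing the variables one at a time.

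So we can run the learner for $S-1$ steps, answering its queries according to $F$. In case (a) it presents an obdd equivalent to $F$. In case (b) it has no time to write one down. □

## 3 Orderings as Schedules

In this section we turn a scheduling problem into a family of functions, with every variable shared by just two of them. Good schedules will give good orderings. In the other direction, a good ordering will yield a moment at which no machine is overloaded.

**Definition 3.** A *shop* consists of:

- a directed acyclic graph, whose vertices are called *events*, with a distinguished arc $\alpha\to\beta$ such that $\alpha$ has a predecessor;
- a set of *tasks*, each with a *start* event and an *end* event, all of these events being distinct;
- disjoint sets of tasks, called *machines*.

A *schedule* is a linear order of the events that respects the arcs and puts the start of every task before its end. It is *proper* if the tasks of each machine occupy disjoint intervals.

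A set $I$ of events is *critical* if it is closed under predecessors, contains $\alpha$, and does not contain $\beta$. A task is *open* at $I$ if its start is in $I$ and its end is not.

Fix an even integer $B$.

**Definition 4.** A *multiplexer* has a sequence of *address* variables and a set of *data* variables, each variable carrying a *key* in $[B]$. If all address variables are 0, its value is 0. Otherwise, let $j$ be the key of the first address variable equal to 1. The value is then the OR of the data variables with key $j$.

Consider any ordering that lists the address variables in their sequence and before all data variables. Under it the multiplexer has a $\mu$-program: one chain for the address, leading to one OR-chain for each key.

**Definition 5.** Given a shop, create a multiplexer $M_g$ for each event $g$ and a multiplexer $M_t$ for each task $t$. Their variables come in disjoint $B\times B$ arrays, whose entries have the following roles.

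| Array | Entry $(i,j)$ is, with key $i$, | and, with key $j$, |
|---|---|---|
| array of an arc $g\to h$ | a data variable of $M_g$ | an address variable of $M_h$ |
| start array of a task $t$ | an address variable of $M_{\mathrm{start}(t)}$ | an address variable of $M_t$ |
| end array of a task $t$ | a data variable of $M_{\mathrm{end}(t)}$ | a data variable of $M_t$ |

All address sequences are induced by one fixed list of the variables. The *components* of the shop are the functions $M_g$, for the events $g$, and $\bigwedge_{t\in Z}M_t$, for the machines $Z$.

Different tasks have disjoint variables, so each component has a $\mu$-program that is easy to construct. Each variable belongs to at most two components.

**Lemma 6.** *Every schedule yields an ordering under which all multiplexers have $\mu$-programs. In this ordering, if a task $t$ ends before a task $t'$ starts, all variables of $M_t$ precede those of $M_{t'}$. If the schedule is proper, all components have $\mu$-programs under this ordering.*

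*Proof.* Go through the events in the order of the schedule. At event $g$, list the address variables of $M_g$ in sequence. Then, if $g$ ends a task, list the end array of that task. Every array is listed exactly once.

The data variables of $M_g$ lie in its end array or in the arrays of its outgoing arcs, so they follow its address variables. The address variables of $M_t$ are listed in sequence at the start of $t$, and its data variables at the end of $t$. This proves the first two claims. In a proper schedule, the programs for the tasks of a machine can therefore be concatenated. □

**Lemma 7.** *Fix an ordering under which the component of every event has an obdd of size less than $2^{B/2}$. Then there are a cut and a critical set $I$ such that:*

1. *if the start of $t$ is in $I$, then $M_t$ has a read address variable with every key;*
2. *if the end of $t$ is not in $I$, then $M_t$ has an unread data variable with every key;*
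3. *if a machine has $K$ tasks open at $I$, its component needs size at least $B^K$ under this ordering.*

*Proof.* At a given cut, call an event *ready* if, for some key, all its address variables with that key are read. Call it *idle* if, for some key, all its data variables with that key are unread.

*Every event is ready or idle.* Otherwise it has, for each key $j$, an unread address variable $x_j$ and a read data variable $y_j$. Set its other variables to 0. Setting $x_j$ alone to 1 makes the multiplexer equal to $y_j$. So the $2^B$ assignments to the $y_j$ induce different functions, contradicting Fact 1.

*If $g\to h$ is an arc and $h$ is ready, then $g$ is not idle.* Indeed, a whole column of the array of this arc is read, and that column contains a data variable of $M_g$ with every key.

By these two observations, the ready events are closed under predecessors at every cut.

Since $\alpha$ has an incoming arc, it is not ready before any variable is read. It is ready once all are read. Take the first cut at which it is ready, and let $I$ be the set of ready events there. At the previous cut $\alpha$ was idle. The variable read in between is one of its address variables, so $\alpha$ is still idle. Hence $\beta$ is not ready, and $I$ is critical.

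If the start of $t$ is ready, a row of the start array is read. This gives (1). If the end of $t$ is not ready, it is idle, so a row of the end array is unread. This gives (2).

By (1) and (2), we can *trim* any open task: keep one read address variable and one unread data variable for each key, and set the other variables of the task to 0. An assignment to the read variables can then make $M_t$ equal to any one of the $B$ kept data variables.

For (3), trim $K$ open tasks of the machine and set all variables of its other tasks to 1. The read variables can induce $B^K$ different conjunctions of $K$ unread variables, and Fact 1 applies. □

## 4 Learning with Two Nodes per Variable

We need shops for which it is hard to distinguish no overlap from a large overlap. We obtain them from graph coloring by repeated substitution. Amplification of this kind was used by Kasperski and Zieliński [10] for min-max network problems. Here it must also preserve a complete proper schedule.

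**Lemma 8.** *Fix $K=2^d$. From a graph $G$ with at least one edge, one can construct in polynomial time a shop such that:*

*(a) if $G$ is 3-colorable, the shop has a proper schedule;*

*(b) otherwise, at every critical set some machine has $K$ open tasks.*

*Proof.* We first define directed networks $N_0,\dots,N_d$ with terminals $\alpha$ and $\beta$. Each has a family of edge sets called *conflicts*. The network $N_0$ is a single edge from $\alpha$ to $\beta$, and this edge forms its only conflict.

To obtain $N_{r+1}$, replace every edge $e$ of $N_r$ by parallel paths, one for each vertex $v$ of $G$. The path for $v$ has three edges $e(v,1),e(v,2),e(v,3)$. To form a conflict of $N_{r+1}$, take a conflict $Z$ of $N_r$. For each $e\in Z$, choose an edge $uv$ of $G$ and a color $i\in[3]$, and replace $e$ by $e(u,i)$ and $e(v,i)$. All choices are allowed. Thus conflicts of $N_d$ have $K$ edges, and there are at most $(3|E(G)|)^{K-1}$ of them.

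The shop has one machine for each conflict $Z$ of $N_d$, containing one new task for each $e\in Z$. Its events are the vertices of $N_d$ and the starts and ends of the tasks. Its arcs are $\alpha\to\beta$ and, for a task $t$ belonging to an edge $e$,
$$\mathrm{start}(t)\to\mathrm{tail}(e),\qquad \mathrm{head}(e)\to\mathrm{end}(t).$$
The edges of $N_d$ themselves are not made into arcs. This graph is acyclic. The event $\alpha$ has a predecessor, as one sees by always choosing color 1.

For (b), let $I$ be critical. An edge *leaves* $I$ if its tail is in $I$ and its head is not. We show by induction that each $N_r$ has a conflict all of whose edges leave $I$. This holds for $N_0$.

If $e$ leaves $I$, then for every vertex $v$ some edge $e(v,i)$ leaves $I$. Color $v$ with such an $i$. As $G$ is not 3-colorable, there are an edge $uv$ and a color $i$ for which both $e(u,i)$ and $e(v,i)$ leave $I$. Doing this for every $e$ in the conflict completes the induction. Finally, the task of an edge leaving $I$ is open, because $I$ is closed under predecessors.

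For (a), fix a proper coloring $\chi$. We assign a real number $\tau(x)$ to each vertex of $N_r$, and an interval $[a_e,b_e]$ with $a_e<b_e$ to each edge, so that:

- $\tau(\alpha)<\tau(\beta)$;
- $a_e\le\tau(\mathrm{tail}(e))$ and $\tau(\mathrm{head}(e))\le b_e$;
- the edges of each conflict have disjoint intervals.

For $N_0$, use $\tau(\alpha)=0$, $\tau(\beta)=1$ and the interval $[0,1]$.

To pass to $N_{r+1}$, keep the old values of $\tau$. Choose $\varepsilon>0$ so that the intervals in each conflict stay disjoint when extended by $\varepsilon$ on both sides. Consider an edge $e$ of $N_r$. Give the vertices of $G$ disjoint *opening slots* in $(a_e-\varepsilon,a_e)$ and disjoint *closing slots* in $(b_e,b_e+\varepsilon)$. In both ranges, vertices of higher color come first.

For each vertex $v$, choose $z_0<z_1<z_2<z_3$, with $z_i$ in its opening slot if $i<\chi(v)$ and in its closing slot otherwise. Give $e(v,i)$ the interval $[z_{i-1},z_i]$, and give the two inner vertices of the path the values $z_1$ and $z_2$. The second condition holds because $z_0<a_e$ and $z_3>b_e$.

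In a new conflict, edges coming from different old edges have disjoint intervals by the choice of $\varepsilon$. It remains to compare $e(u,i)$ and $e(v,i)$ for adjacent $u,v$. Assume $\chi(u)>\chi(v)$.

- If $i<\chi(u)$, the interval of $e(u,i)$ lies in the opening slot of $u$, before all three intervals of $v$.
- If $i\ge\chi(u)$, then $i-1\ge\chi(v)$. So the interval of $e(v,i)$ lies in the closing slot of $v$, after all three intervals of $u$.

This completes the induction. Now put each vertex $x$ of $N_d$ at time $\tau(x)$. Start each task of $e$ slightly before $a_e$, and end it slightly after $b_e$. Breaking ties arbitrarily gives a proper schedule. □

**Theorem 9.** *Fix a constant $c$. Given $\mu$-programs for two functions $f_0,f_1$ over a common set of $m$ variables, it is NP-hard to distinguish the following cases:*

*(a) under some ordering, both functions have $\mu$-programs;*

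*(b) under every ordering, one of them needs an obdd of size greater than $m^c$.*

*Proof.* Apply Lemma 8 with $K>3c$. Subdivide each arc of the shop with a new event, and let the first half of $\alpha\to\beta$ be the distinguished arc. A proper schedule extends to the new shop, and a critical set of the new shop restricts to a critical set of the old one. So both conclusions of Lemma 8 still hold.

Let $R$ be the number of arrays plus the number of components. Take the least even $B\ge R$ with $2^{B/2}\ge B^K$. Let $f_0$ be the selection among the components of the old events. Let $f_1$ be the selection among the components of the new events and of the machines.

Every array is shared by one component of $f_0$ and one of $f_1$. Hence both functions have $\mu$-programs, computable in polynomial time. Also, $m\le RB^2\le B^3$.

If $G$ is 3-colorable, take the ordering of Lemma 6 and put the selection variables first. This gives (a). Otherwise, Lemmas 7 and 8 show that under every ordering some component needs size at least $\min\{2^{B/2},B^K\}=B^K>m^c$. This gives (b). □

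**Corollary 10.** *Unless P=NP, $2\mu$-obdds of unknown ordering are not learnable in polynomial time with membership queries and equivalence queries that are obdds.*

*Proof.* Let $f$ equal $f_0$ or $f_1$ according to one new variable. It has a free bdd of linear size. It has a $2\mu$-obdd in case (a), and needs obdds of size greater than $m^c$ in case (b). Choose $c$ larger than the exponent of the running time, and apply Lemma 2. □

The simulation accepts only after verifying an equivalence. So a randomized polynomial-time learner would imply NP=RP.

**Corollary 11.** *Fix $c$. Unless P=NP, no polynomial-time algorithm, given an obdd over $m$ variables that is equivalent to a $2\mu$-obdd, always finds an equivalent obdd of size at most $m^c$.*

*Proof.* The output of such an algorithm can be checked in polynomial time. So it suffices to construct some obdd for the function $f$ above in polynomial time. Take any schedule, for instance a topological order with all starts first. By Lemma 6, all multiplexers have $\mu$-programs under one ordering. Each machine component is a conjunction of $K$ of them. As $K$ is fixed, the product construction takes polynomial time. □

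## 5 Widening the Gap

The substitution in Lemma 8 costs time exponential in $K$. In this section we get a much larger gap by adding events that wait for either of two predecessors. They need extra variables, but still only two nodes per variable.

A *junction* is an event with exactly two predecessors. It may not be $\alpha$, $\beta$, or the start or end of a task. The other events are *ordinary*. We modify Definition 3 for junctions only. A schedule must put a junction after at least one of its predecessors. A critical set containing a junction must contain at least one of its predecessors.

**Definition 12.** A junction has the arrays given by Definition 5, but a different component. Call its two incoming arrays *sides* 1 and 2. For a side $\sigma$ and a key $j$, let $c_j^\sigma$ be the OR of column $j$ of that array. Introduce private variables $p_j^\sigma,q_j^\sigma$, and put
$$\mathrm{go}_j^\sigma=p_j^\sigma\vee(q_j^\sigma\wedge c_j^\sigma),\qquad \mathrm{stop}_j^\sigma=\neg p_j^\sigma\wedge\neg q_j^\sigma .$$
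Let $d_j$ be the OR of the data variables with key $j$. The component of the junction is
$$J=\bigvee_{j\in[B]}\Big(\mathrm{stop}_j^1\wedge\mathrm{stop}_j^2\wedge d_j\wedge\bigwedge_{i<j}(\mathrm{go}_i^1\wedge\mathrm{go}_i^2)\Big).$$

Since go and stop exclude each other, either side determines the only key $j$ that can matter.

**Lemma 13.** *If a shop with junctions has a proper schedule, the selection among its components has a $2\mu$-obdd.*

*Proof.* Name the sides of each junction so that side 1 comes from an event scheduled before it. List the selection variables first. Then follow the schedule, treating ordinary events as in Lemma 6. At a junction, list $p_j^1$, $q_j^1$ and column $j$ of side 1, for $j=1,\dots,B$.

When the schedule is finished, visit the junctions in reverse topological order. For each, list $p_j^2$, $q_j^2$ and column $j$ of side 2, for $j=B,\dots,1$.

The components of machines and ordinary events have $\mu$-programs as before. The data variables of a junction follow its side 1. They precede its side 2, even when they form side 2 of another junction, because of the reverse topological order.

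We compute $J$ as follows. On side 1, continue from key to key while go holds. If a key $j$ is reached where stop holds, test $d_j$. If $d_j=1$, check
$$\mathrm{stop}_j^2,\ \mathrm{go}_{j-1}^2,\ \dots,\ \mathrm{go}_1^2$$
in this order, and accept if all hold. Reject in every other case.

The test of $\mathrm{go}_i^2$ is shared by all $j>i$. Hence each array variable labels at most one node of this diagram, and each private variable at most two. Array variables belong to at most two components, and private variables to one. □

**Lemma 14.** *Lemma 7 also holds for shops with junctions.*

*Proof.* Call a junction ready if some column of one of its sides is entirely read. Define idle as before. A ready junction has a predecessor that is not idle. So the proof of Lemma 7 applies once we show that every junction is ready or idle.

Suppose one is neither. Keep one unread variable in each column of each side, and one read data variable with each key. Set its other array variables to 0. Each $c_j^\sigma$ is now an unread variable, and each $d_j$ a read one. Call a key *early* if both of its private variables are read on at least one side, and *late* otherwise.

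Suppose first that at least $B/2$ keys are late. For early keys, set all private variables to 1, so that go holds. For late keys, set the read private variables to 0. Each side of a late key has an unread private variable. Setting all unread variables for that side and key to 1 gives go, and setting them to 0 gives stop. So the unread variables can make $J$ equal to $d_j$ for any late $j$. The assignments to these $d_j$ therefore induce at least $2^{B/2}$ functions.

Otherwise at least $B/2+1$ keys are early. Let $\ell$ be the last one. Force stop on both sides of $\ell$, and set $d_\ell=1$. For each early $j<\ell$, choose a side $\sigma(j)$ on which both private variables are read, and set $q_j^{\sigma(j)}=1$. Force go on all other sides of keys below $\ell$. Then
$$J=\bigwedge_{j<\ell,\ j\text{ early}}\big(p_j^{\sigma(j)}\vee c_j^{\sigma(j)}\big),$$
and the read variables again induce at least $2^{B/2}$ functions.

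By Fact 1, both cases contradict the assumed size bound. □

We use the following consequence of the theorem of Dinur, Harsha and Kindler [4].

**Fact 15.** *There are constants $C_0\ge1$ and $0<\delta\le1$ such that 3SAT has a polynomial-time verifier with the following properties. On formulas of length $n$, it uses $O(\log n)$ random bits and reads at most $q=\lceil(\log\log n)^{C_0}\rceil$ symbols of a proof over an alphabet of size at most $n$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $n^{-\delta}$.*

The passage from a verifier to a monotone formula in the next proof is the one used for the minimum monotone satisfying assignment problem; see [5].

**Theorem 16.** *There is a constant $C$ with the following property. If $2\mu$-obdds of unknown ordering are learnable with obdd hypotheses in time $2^{m^{1/(\log\log m)^C}}$, then 3SAT is solvable in time $2^{n^{o(1)}}$.*

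*Proof.* Given a formula, create a machine for each proof position, with one task for each symbol. An accepting view of the verifier is a set of at most $q$ pairs (position, symbol), that is, a set of tasks. We may assume that every random string has an accepting view, since otherwise the formula is unsatisfiable. Consider
$$\Phi=\bigwedge_{\text{random strings}}\ \ \bigvee_{\text{accepting views }W}\ \ \bigwedge_{t\in W}\mathrm{start}(t).$$
Make its AND gates ordinary events and its OR gates binary trees of junctions. Let $\alpha$ be the output gate. Add the arc $\alpha\to\beta$ and arcs from $\beta$ to the ends of all tasks. The number $R$ of arrays and components is $n^{O(q)}$.

If the formula is satisfiable, fix a proof that is always accepted. The following schedule is proper:

1. the starts of the tasks that spell this proof;
2. the gates made true by these starts, in topological order, and then $\beta$;
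3. the ends of these tasks;
4. each remaining task, with its end immediately after its start;
5. the remaining gates, in topological order.

Suppose the formula is unsatisfiable, and put $K=\lfloor n^{\delta/q}\rfloor$. Let $I$ be critical. The starts in $I$ satisfy $\Phi$, and their tasks are all open, since $\beta\notin I$. Suppose every machine had fewer than $K$ open tasks. At each position having an open task, choose one independently and uniformly, and fill the other positions arbitrarily. For every random string, this proof is accepted with probability at least $(K-1)^{-q}>n^{-\delta}$, contradicting Fact 15. So some machine has $K$ open tasks.

Take $B=2\max\{R,n\}$, and let $f$ be the selection among the components. The diagrams described above give a free bdd for $f$ of linear size. If the formula is satisfiable, $f$ has a $2\mu$-obdd by Lemma 13. If not, Lemma 14 shows that its obdds have size at least $\min\{2^{B/2},B^K\}\ge2^K$.

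We have $n\le m\le B^3=n^{O(q)}$, and so $K\ge m^{\Omega(1/q^2)}$. With $C=2C_0+1$ and $n$ large, the running time of the learner is less than $2^K$. Lemma 2 then decides satisfiability in time polynomial in $m$ and $2^K$, which is $2^{n^{o(1)}}$. □

## 6 A Bound on the Number of Queries

So far the obstacle has been computing time. With a larger constant number of nodes per variable, the learner also lacks information. We construct a function that has no small obdd, but that agrees at each point with almost all members of a family of targets. This is the certificate method of Hellerstein et al. [9].

**Theorem 17.** *Fix an integer $K\ge2$ and let $k=4K^3$. Every learner for $k\mu$-obdds of unknown ordering that uses obdd hypotheses must, in the worst case, ask $\Omega(m^{K/3})$ queries or present a hypothesis of size $\Omega(m^{K/3})$. This holds regardless of its running time. The implied constants depend on $K$.*

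*Proof.* Let $B>K$ be even, with $2^{B/2}\ge B^K$. Call the pairs $(j,i)\in[K]\times[B]$ *cells*. We use a shop without junctions, with these tasks:

- a task $T_{j,i}$ for each cell, where machine $j$ is $\{T_{j,i}:i\in[B]\}$;
- tasks $P_{j,i,p}$ for $p\in[K]$, called the *probes* of cell $(j,i)$;
- tasks $U_1,\dots,U_K$.

The probes and the $U_p$ belong to no machine. The events are $\alpha$, $\beta$ and the starts and ends of the tasks. The arcs are
$$\mathrm{start}(U_p)\to\alpha\to\beta\to\mathrm{end}(U_p),\qquad \beta\to\mathrm{end}(T_{j,i}),\qquad \mathrm{start}(T_{j,i})\to\mathrm{end}(P_{j,i,p}).$$

On a given input, cell $(j,i)$ *names* $p$ if the multiplexer of $P_{j,i,p}$ has value 1. A cell that names nothing is *blank*. Let $\Psi=1$ if at most $K^2$ cells are blank, all other cells name the same single $p$, and $M_{U_p}=1$. Let $f$ be the selection among $\Psi$ and the components of the shop. It has $O(K^2B^3)$ variables.

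*Every obdd for $f$ has size at least $B^K$.* Suppose one is smaller. Take the cut and the critical set $I$ of Lemma 7. No $T_{j,i}$ has its end in $I$. By part (3), fewer than $K$ tasks of each machine have their start in $I$. Make the corresponding cells blank by setting all variables of their probes to 0. There are fewer than $K^2$ such cells.

In every other cell, the ends of the probes are outside $I$. By part (2), each of these probes has an unread data variable. Restrict the probe so that it equals that variable. The unread variables can now make all these cells name any single $p$, and then $\Psi=M_{U_p}$.

All the $U_p$ are open, so we can trim them as in the proof of Lemma 7. The $B^K$ ways to address one kept data variable in each $U_p$ induce different functions of the unread variables. This contradicts Fact 1.

*The targets.* For $\iota=(i_1,\dots,i_K)\in[B]^K$, call the cells $(j,i_j)$ *chosen*. Let $\Psi_\iota$ be 0 when all chosen cells are blank, and equal to $\Psi$ otherwise. Define $f_\iota$ like $f$, with $\Psi_\iota$ in place of $\Psi$. Apply Lemma 6 to the following proper schedule:

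1. start the tasks $T_{j,i_j}$;
2. run the probes of the chosen cells one at a time, cell by cell;
3. start all $U_p$, then take $\alpha$ and $\beta$, then end all $U_p$;
4. end the $T_{j,i_j}$, and run the other $T_{j,i}$ one at a time;
5. run the remaining probes one at a time, cell by cell.

All components have $\mu$-programs under the resulting ordering. To compute $\Psi_\iota$, evaluate the probes in turn and remember:

- the number of blank cells so far;
- the value $p$ named so far, if any;
- whether the current cell has named it.

Reject if two values are named or the count exceeds $K^2$. After step 2, reject if nothing has been named. Otherwise evaluate $M_{U_p}$ for the named $p$ only, reject if it is 0, and continue with the remaining probes.

This uses at most $2(K^2+1)(K+1)$ copies of the $\mu$-program of each task. The event components add at most one node for each of these variables. Since $2(K^2+1)(K+1)+1\le4K^3$, the function $f_\iota$ has a $k\mu$-obdd.

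*The adversary.* Fix an input $x$, and let $b_j$ be the number of blank cells $(j,i)$. We can have $f_\iota(x)\ne f(x)$ only if $\sum_j b_j\le K^2$ and all chosen cells are blank. By the inequality of arithmetic and geometric means, the fraction of such $\iota$ is at most
$$\prod_{j\in[K]}\frac{b_j}{B}\le\Big(\frac KB\Big)^K.$$

Answer membership queries according to $f$. Answer each hypothesis of size less than $B^K$ with a point where it differs from $f$. Each answer is valid for all but a $(K/B)^K$ fraction of the $\iota$. So, after fewer than $(B/K)^K$ queries, some target is consistent with all answers and has not been identified. The learner must therefore ask at least $(B/K)^K$ queries or present a hypothesis of size at least $B^K$.

For a given large $m$, take the largest even $B$ for which $f$ has at most $m$ variables, and add irrelevant variables. Then $B=\Omega(m^{1/3})$, and the theorem follows. □

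All our bounds concern obdd hypotheses. The particular targets in Corollary 10 are learnable with free bdds as hypotheses, by running the algorithm of [14] on $f_0$ and $f_1$ separately. We leave open whether all $2\mu$-obdds are learnable in polynomial time with more general hypotheses. We also leave open whether, given unlimited time, polynomially many queries with polynomial-size obdds suffice for them.
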